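# Arbitrarily Weak FDI Attacks Force Exponential Worst-Case Deadlines for Saturated Multi-Agent Systems With Unknown Time-Varying Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how short a formation deadline can be when the followers have saturated inputs, unknown nonlinear drift, and actuators exposed to false-data-injection (FDI) attacks. The followers are fully actuated and have dimension $n\ge2$. Their error drift has Lipschitz constant $L$, leaves an operating ball invariant, and contracts volume at a rate below an explicit threshold. It may be much stronger than the actuator. Each follower must reach a fixed terminal ball with prescribed probability, for the worst drift, attack, and initial condition. If the drift is known, the minimal deadline is bounded independently of $L$. If it is unknown and time-varying, the minimal deadline is $\Theta(\log L)$ without attack, but $\exp(\Theta(L))$ under an attack of any fixed positive amplitude within the actuation margin. For unknown time-invariant drift and $n\ge3$, such an attack raises the deadline from $O(\log L)$ to between $L^{n-1}/(\log L)^n$ and $L^n$, up to constants. The lower bounds hold for every well-posed controller, even a centralized and randomized one with exact measurements.

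## I. Introduction

A formation controller often has to work with an unknown model, a limited actuator, and an input channel into which an adversary can inject false data [1], [2]. Integral reinforcement learning (IRL) addresses the first two difficulties. It removes the drift from the Bellman equation and builds the input bound into the cost [3].

Many missions also have a deadline. Fixed-time stability bounds the settling time uniformly in the initial state [4], and predefined-time designs let the user choose that bound. Vu and Doan [1] combine these ideas for multi-agent systems under FDI attacks. They divide an assigned deadline among data collection, critic learning, the reinforcement window, and formation convergence. Their certificate assumes a known bound on the data-collection time and a Markov condition on the error dynamics. They leave open the smallest deadline compatible with hard input limits; see also [5, Remark 15].

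If the actuator dominates the drift and the attack together, a radial feedback meets a deadline without any learning. The difficult case is a drift stronger than the actuator. Known flows that nearly preserve volume can still be navigated with weak controls, as shown by Cardaliaguet, Nolen, and Souganidis [6] and by Burago, Ivanov, and Novikov [7]. Those controls depend on the flow. Learning to navigate such flows has been studied numerically [8].

Some limits of learning control are known. Xie and Guo [9] found a critical Lipschitz constant for discrete-time stabilization, and linear systems can have learning costs exponential in their dimension [10], [11]. On the positive side, Ho, Le, Doyle, and Yue [12] bound the number of mistakes of controllers that keep a model consistent with the data. These results do not determine how much of a deadline is caused by the attack.

This paper shows that a weak attack can cause almost all of it. For the drift classes and margin condition of Section II, the minimal deadline grows as follows with the Lipschitz constant $L$.

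| Drift | No attack | Attack of any fixed positive amplitude |
|---|---|---|
| Known | $O(1)$ | $O(1)$ |
| Unknown, time-invariant | $O(\log L)$ | $O(L^n)$, and $\Omega\big(L^{n-1}/(\log L)^n\big)$ if $n\ge3$ |
| Unknown, time-varying | $\Theta(\log L)$ | $\exp(\Theta(L))$ |

The contributions are threefold. *First*, a divergence-free random drift is constructed in which an arbitrarily weak attacker confines an arbitrarily stronger defender for a time exponential in $L$. *Second*, for $n\ge3$, the construction is embedded in a time-invariant drift. Under the Markov condition, the attack therefore introduces a curse of dimensionality that is otherwise absent. *Third*, matching growth orders are obtained for time-varying drift. For time-invariant drift, a replay-based learner comes within a factor $O(L(\log L)^n)$ of the lower bound; this gap is not closed here. The known-drift and attack-free upper bounds are baselines. They adapt the volume arguments of [6], [13], [14].

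**Notation:** The norm $\|\cdot\|$ is Euclidean, $B_r$ is the closed ball of radius $r$ about the origin, and $\mathsf e_k$ is the $k$th coordinate vector. The positive constants $c,C$ may change between lines and never depend on $L$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'\le2$. Fix a smooth cutoff $\beta$ with values in $[0,1]$ that equals one on $B_{1/2}$ and vanishes outside $B_1$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Consider a leader and $N$ followers. Let $\mathbf H$ be the sum of the graph Laplacian and the pinning matrix. Assume that the leader is globally reachable, so that $\mathbf H$ is nonsingular. The coordination error $\chi=(\mathbf H\otimes\mathbf I_n)e$ and the formation error $e$ then determine each other.

Two classical facts are used. By Liouville's formula, the flow of a $C^1$ field $F$ multiplies volume elements by $\exp\int\operatorname{div}F\,dt$. By the Brunn–Minkowski inequality [15], nonempty compact sets $A,B\subset\mathbb R^n$ and $\lambda\in[0,1]$ satisfy
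$$\operatorname{vol}((1-\lambda)A+\lambda B)^{1/n}\ge(1-\lambda)\operatorname{vol}(A)^{1/n}+\lambda\operatorname{vol}(B)^{1/n}.$$

### B. Problem Formulation

Follower $i$ obeys $\dot x_i=f_i(t,x_i)+u_i+a_i$ in $\mathbb R^n$, $n\ge2$. As in [1], the attack $a_i$ enters after the saturation. With leader state $x_0$ and offset $h_i$, the error $e_i=x_i-x_0-h_i$ satisfies
$$\dot e_i=F_i(t,e_i)+u_i+a_i,\qquad \|u_i\|\le\bar u,\quad\|a_i\|\le\bar a,\tag{1}$$
where $F_i(t,e)=f_i(t,e+x_0+h_i)-\dot x_0-\dot h_i$. Fix radii $0<r<R$ and a number $\delta\ge0$.

**Definition 1 (Drift classes).** The class $\mathcal F(L)$ consists of the continuous fields $F(t,e)$, with continuous Jacobian $\partial_eF$, such that

- (F1) $F(t,0)=0$ and $\|\partial_eF\|\le L$;
- (F2) $e^\top F(t,e)\le0$ for $\|e\|\ge R$;
- (F3) $\operatorname{div}F\ge-\delta$ for $r/2\le\|e\|\le R$.

The subclass $\mathcal F^{\rm M}(L)$ consists of its time-invariant members.

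For one pinned follower, time invariance is the Markov condition of [1]. A restriction such as (F3) is needed, since a sink stronger than the actuator rules out every deadline.

**Assumption 1 (Actuation margin).** With $\kappa(r):=nr^{n-1}/(R^n-r^n)$,
$$\mu:=\bar u-\bar a-\delta/\kappa(r)>0 .$$

For $\delta=0$, this says only that $\bar a<\bar u$.

**Definition 2 (Controller and attack).** A controller is a measurable causal law $u(t)=\mathcal K(t,\xi,e|_{[0,t]})$ that respects the input bound. Here $\xi$ is a private random seed. The controller must be *well posed*: for every continuous field $W(t,e)$ that is Lipschitz in $e$, locally uniformly in $t$, the equation $\dot e=W+u$ has a unique solution on each interval $[0,T]$. This solution must depend measurably on $\xi$ and on the parameters of $W$.

An attack is a causal function of the state path, bounded by $\bar a$. It may depend on the drifts and on $\mathcal K$, but it does not observe $\xi$.

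Every sampled-data algorithm is a controller in this sense, whatever its sampling rate, memory, or computing power. So is every Lipschitz dynamic feedback that respects the input bound.

**Definition 3 (Minimal deadline).** Fix $p\in(0,1)$. A time $T$ is attainable for a drift class if some controller has the following property. For all drifts in the class, all initial errors $e_i(0)\in B_R$, and all attacks, with probability at least $1-p$ every $e_i$ enters $B_r$ by time $T$.

Let $\mathcal T(L)$ and $\mathcal T^{\rm M}(L)$ be the infima of the attainable times for $\mathcal F(L)$ and $\mathcal F^{\rm M}(L)$. Let $\mathcal T^{\rm K}(L)$ be the infimum for $\mathcal F(L)$ when the controller is given the drifts.

**Remark 1 (Information pattern).** The lower bounds allow the controller to see all of $e$, so they apply to distributed protocols on every graph. In the upper bounds, follower $i$ uses only $e_i$. This is available, for example, when the leader state is relayed along a spanning tree.

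**Remark 2 (Remaining in the terminal ball).** Suppose also that $e^\top F\le(\bar u-\bar a)r$ on $\|e\|=r$. Then switching to $u=-\bar ue/r$ upon entry keeps the error in $B_r$. The drifts in our lower bounds vanish on $B_r$. All results therefore persist if this condition is added and the errors must remain in $B_r$.

## III. Concealed FDI Attack Construction

The attacker will pull the state toward a moving center. The defender could escape by pushing away from that center, so the drift must conceal its direction. The drift moves the center at random and repeatedly applies a random rotation to the offset of the state from it. Each rotation is built from shears that are locally constant at most points. Along the trajectory, drift and attack together then look like a random translation that is nearly independent of the rotation.

Shears with random phases are a standard model of mixing [16]. Here they are given a staircase profile to hide their Jacobian from the controller.

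In this section, $d\ge2$, $U,\rho,\Lambda>0$, and $0\le\alpha\le U$. All constants depend only on $d$.

### A. Response Maps and Localized Shears

**Definition 4 (Response map).** A *test field* is a smooth map $G:\mathbb R\times\mathbb R^d\to\mathbb R^d$ with $\|G\|\le\Lambda\rho$ that vanishes for $s\le0$ and for $\|y\|\ge\rho$. A *response map* assigns to each test field a Lipschitz path $y_G:[0,\infty)\to\mathbb R^d$ with $y_G(0)=0$. The assignment is measurable in the parameters of $G$ and satisfies:

- (R1) The input $v:=\dot y_G-G(s,y_G)$ obeys $\|v\|\le U$ almost everywhere.
- (R2) If $G'(s,y_G(s))=G(s,y_G(s))$ on $[0,s_1]$, then $y_{G'}=y_G$ on $[0,s_1]$.

Property (R2) says that a defender learns about the field only along its own trajectory.

**Lemma 1 (Localized shear).** *Let $k\ne l$. Let $g(s,x)$ be a smooth scalar function with $|g|\le M\rho$, $|\partial_xg|\le M$, and $|\partial_sg|\le M^2\rho$ for $|x|\le\rho$. Then some smooth field, divergence-free in $y$ and zero for $\|y\|\ge\rho$, equals $g(s,y_l)\mathsf e_k$ on $B_{\rho/2}$. It satisfies the same three bounds with $CM$ in place of $M$.*

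*Proof.* Put $\Psi=\beta(y/\rho)\int_0^{y_l}g(s,x)\,dx$ and take $(\partial_l\Psi)\mathsf e_k-(\partial_k\Psi)\mathsf e_l$. The mixed partial derivatives cancel in the divergence. The bounds follow from the product rule. ∎

### B. Random Drift and Attack Policy

Let $\mathcal Q$ be the set of diagonal $d\times d$ matrices with entries $\pm1$ and determinant one. A uniform element of $\mathcal Q$ has mean zero because $d\ge2$. Elementary matrices generate $SL_d(\mathbb Z)$. Hence, for some $m=m(d)$, we can fix for each $Q\in\mathcal Q$ a factorization
$$Q=E_m\cdots E_1,\qquad E_j=I+\varsigma_j\mathsf e_{k_j}\mathsf e_{l_j}^\top,\quad k_j\ne l_j,\quad\varsigma_j\in\{-1,0,1\}.$$

Let $0<\varepsilon\le1/8$, and put
$$\tau=\frac{C_0}{\varepsilon^3\Lambda},\qquad \ell=\varepsilon U\tau .$$
The constant $C_0\ge2$ is fixed below. Assume $U\tau\le\rho$.

Time is divided into *blocks*. A block consists of $m$ short steps of length $\varepsilon^2\tau$, followed by one long step of length $\tau$. Let $\psi_j(s)$ be $\psi$ rescaled to rise from zero to one during step $j$. For each block, draw independently

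- a matrix $Q$, uniform on $\mathcal Q$;
- phases $\theta_1,\dots,\theta_m$, uniform on $[0,1]$;
- waypoints $o_1,\dots,o_{m+1}$, uniform on $B_{\rho/4}$.

Let $o_0$ be the last waypoint of the preceding block, with $o_0=0$ initially. During step $j$ the center is $o(s)=o_{j-1}+\psi_j(s)(o_j-o_{j-1})$.

Choose a smooth staircase $\Sigma$ with $0\le\Sigma'\le1/\varepsilon$ that equals $i$ on $[i+\varepsilon,i+1-\varepsilon]$ for each integer $i$. Then $\Sigma_j(x):=\ell\,\Sigma(\theta_j+x/\ell)$ satisfies $|\Sigma_j(x)-x|\le3\ell$. During step $j$, consider the field
$$\dot\psi_j(s)\Big[o_j-o_{j-1}+\varsigma_j\Sigma_j\big((y-o(s))_{l_j}\big)\mathsf e_{k_j}\Big],\tag{2}$$
with the last term omitted on the long step.

This field is a sum of at most $d+1$ terms covered by Lemma 1, with $M=C/(\varepsilon^3\tau)$. Indeed, $\dot\psi_j\le2/(\varepsilon^2\tau)$, $|\ddot\psi_j|\le C/(\varepsilon^2\tau)^2$, and $\Sigma_j'\le1/\varepsilon$. Let the drift $G$ be the sum of the localized terms. It is smooth, since it vanishes to infinite order at the step endpoints. Fix $C_0$ so large that
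$$\operatorname{div}_yG=0,\qquad\|G\|\le\tfrac12\Lambda\rho,\qquad\|\partial_yG\|\le\Lambda,\qquad\|\partial_sG\|\le\Lambda^2\rho.\tag{3}$$

Write $z=y-o(s)$. Let $z_0$ be its value at the start of a block and $z_j$ its value after step $j$. Put $X=\|z_0\|$ and $\nu=Qz_0/X$, with $\nu=Q\mathsf e_1$ if $X=0$. The attack is zero on the short steps. On the long step it is
$$A(s,y)=-\tfrac12\alpha\tau\,\dot\psi_{m+1}(s)\,\beta(y/\rho)\,\nu .\tag{4}$$
Thus $\|A\|\le\alpha\le\rho/\tau\le\Lambda\rho/2$, and $G+A$ is a test field.

Fix a response map. By (R2), $z_0$ depends only on the field during earlier blocks. The attack $A$ and the path $y=y_{G+A}$ are therefore well defined, one block at a time.

### C. Confinement Estimates

**Lemma 2 (One-block estimate).** *There are constants $c_1\in(0,1/8]$ and $C_1\ge1/(8c_1)$ with the following property. Put $b=C_1U\tau$. Suppose that $\varepsilon\le c_1$, $b\le\varepsilon^2\rho$, and $X\le c_1\rho$. Then $y$ remains in $B_{\rho/2}$ during the block. Moreover, $z_{m+1}=X\nu+\Xi$, where*
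$$\|\Xi\|\le b,\qquad\mathbb E\big[\nu^\top\Xi\mid\text{earlier blocks}\big]\le-\tfrac12\alpha\tau+b\,(\varepsilon+X/\rho).\tag{5}$$

*Proof.* Condition on the earlier blocks.

*Step 1: motion relative to the center.* As long as $y\in B_{\rho/2}$, on a short step we have
$$\dot z=\varsigma_j\dot\psi_j\Sigma_j(z_{l_j})\mathsf e_{k_j}+v,$$
where $z_{l_j}$ here denotes the $l_j$th coordinate of $z(s)$. Let $x_j$ be the value of this coordinate at the start of the step. Since $k_j\ne l_j$, it moves by at most $U\varepsilon^2\tau=\varepsilon\ell$ during the step. Hence $z(s)$ stays within $4\ell$ of $z_{j-1}+\varsigma_j\psi_j(s)x_j\mathsf e_{k_j}$. In particular, $\|z_j-E_jz_{j-1}\|\le4\ell$, and so $\|z_m-Qz_0\|\le C\ell$.

On the long step, $\dot z=-\frac12\alpha\tau\dot\psi_{m+1}\nu+v$. Consequently $\|z\|\le C(X+U\tau)\le2Cc_1\rho$ throughout the block. For small $c_1$ this is less than $\rho/4$, so $y$ never leaves $B_{\rho/2}$. Let $\zeta$ be the integral of $v$ over the long step. Then
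$$\Xi=(z_m-Qz_0)-\tfrac12\alpha\tau\nu+\zeta,\qquad\|\zeta\|\le U\tau,\tag{6}$$
and $\|\Xi\|\le CU\tau$.

*Step 2: what the defender sees.* Call a short step *flat* if $\theta_j+x_j/\ell$ is at distance at least $2\varepsilon$ from the integers. By (R2), $x_j$ is independent of $\theta_j$. All $m$ short steps are therefore flat with probability at least $1-4m\varepsilon$. On a flat step, the staircase keeps the value $\Sigma_j(x_j)$ along the trajectory.

Define $\sigma_0=0$ and
$$\sigma_j=\sigma_{j-1}+\varsigma_j\Sigma_j(x_j)\mathsf e_{k_j}\quad(j\le m),\qquad\sigma_{m+1}=\sigma_m-\tfrac12\alpha\tau\nu .$$
Put $w_j=o_j+\sigma_j$. We have $\|\sigma_j\|\le C(X+U\tau)\le\rho/4$, after decreasing $c_1$ if necessary. If all short steps are flat, then (2) and (4) give
$$(G+A)(s,y(s))=\dot\psi_j(s)(w_j-w_{j-1})\quad\text{during step }j,\qquad j=1,\dots,m+1.\tag{7}$$

For any sequence $\omega=(\omega_1,\dots,\omega_{m+1})$ in $B_{\rho/2}$, set $\omega_0=o_0$ and define a test field $G_\omega$ as follows. It equals $G+A$ before the block, equals $\beta(y/\rho)\dot\psi_j(\omega_j-\omega_{j-1})$ during step $j$, and vanishes after the block. Let $\zeta^\circ(\omega)$ be the integral over the long step of the input in the response to $G_\omega$.

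The function $\zeta^\circ$ is determined by the earlier blocks, and $\|\zeta^\circ\|\le U\tau$. By (7) and (R2), $\zeta=\zeta^\circ(w)$ whenever all short steps are flat.

*Step 3: decoupling.* Given $Q$, the phases, and $o_1,\dots,o_{j-1}$, the vector $\sigma_j$ is fixed and $w_j$ is uniform on $\sigma_j+B_{\rho/4}$. This ball and $B_{\rho/4}$ both contain $B_{\rho/4-\|\sigma_j\|}$. Their uniform laws thus differ by at most $4d\|\sigma_j\|/\rho$ in total variation.

Coupling one step at a time produces $w_1',\dots,w_{m+1}'$ that are independent, uniform on $B_{\rho/4}$, and independent of $Q$, with
$$\mathbb P(w'\ne w)\le C(X+U\tau)/\rho .$$
Since $\mathbb E\nu=0$, we have $\mathbb E[\nu^\top\zeta^\circ(w')]=0$. Therefore
$$\mathbb E[\nu^\top\zeta]\le2U\tau\big(4m\varepsilon+C(X+U\tau)/\rho\big).$$
Insert this in (6), and use $\ell=\varepsilon U\tau$ and $U\tau\le\varepsilon\rho$. This gives (5) for a sufficiently large $C_1$. ∎

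The next estimate uses the exponential drift method of Hajek [17].

**Proposition 1 (Confinement).** *The parameter $\varepsilon$ can be chosen, independently of the response map, so that the following holds. Let $P_S$ be the probability that $y$ leaves $B_{\rho/2}$ during $[0,S]$.*

*(i) If $\alpha>0$ and $(\alpha/U)^5\Lambda\rho/U\ge C$, then*
$$P_S\le(2+\Lambda S)\exp\!\big(-c\,(\alpha/U)^5\Lambda\rho/U\big).$$

*(ii) If $\alpha=0$ and $\Lambda\rho/U\ge C$, then*
$$P_S\le C(\Lambda\rho/U)^{-2/5}\exp(CUS/\rho).$$

*Proof.* Write $X^+=\|z_{m+1}\|$. The interval $[0,S]$ is covered by $q\le1+S/\tau\le1+\Lambda S$ blocks. Also,
$$\frac{\varepsilon^2\rho}{b}=\frac{\varepsilon^5\Lambda\rho}{C_0C_1U}.\tag{8}$$

(i) Take $\varepsilon=\alpha/(8C_1U)\le c_1$. The hypothesis and (8) give $b\le\varepsilon^2\rho$. Since $\alpha\tau/2=4\varepsilon b$, Lemma 2 gives $\mathbb E[\nu^\top\Xi]\le-2\varepsilon b$ whenever $X\le\varepsilon\rho$.

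If also $X\ge b/(2\varepsilon)$, the inequality $X^+\le X+\nu^\top\Xi+\|\Xi\|^2/(2X)$ yields $\mathbb E[X^+-X]\le-\varepsilon b$. Put $\lambda=\varepsilon/b$. Using $|X^+-X|\le b$ and $\exp x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\exp(\lambda(X^+-X))\le1-\varepsilon^2+\varepsilon^2=1.$$
If instead $X<b/(2\varepsilon)$, then $\exp(\lambda X^+)\le\exp(1/2+\varepsilon)<2$.

Stop when a block first begins with $X>\varepsilon\rho$. For the stopped process, the mean of $\exp(\lambda X)$ starts at one and increases by at most one per block. Markov's inequality gives $P_S\le(1+q)\exp(-\varepsilon^2\rho/b)$. Now use (8).

(ii) Choose $\varepsilon$ so that (8) equals one. The hypothesis ensures $\varepsilon\le c_1$. For $X\le c_1\rho$, Lemma 2 gives
$$\mathbb E(X^+)^2\le X^2+2Xb(\varepsilon+X/\rho)+b^2\le(1+3b/\rho)X^2+2b\varepsilon^2\rho .$$
Thus the mean of $X^2+\varepsilon^2\rho^2$, stopped when $X>c_1\rho$, grows by a factor of at most $1+3b/\rho$ per block. Hence $P_S\le(\varepsilon/c_1)^2\exp(3bq/\rho)$. Finally, $bq\le\rho+C_1US$. ∎

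## IV. Deadline Analysis

### A. Lower Bounds for All Controllers

In this subsection, followers $2,\dots,N$ have zero drift, zero initial error, and no attack. As in Yao's principle [18], a bound for a random drift is averaged over the seed $\xi$, and one realization of the drift is then selected. The attack can be switched off after the horizon considered, so it lies in $L_2\cap L_\infty$, as required in [1].

**Theorem 1 (Time-varying drift).** *Let $n\ge2$, $0\le\bar a\le\bar u$, and $\Gamma=L(R-r)/\bar u$. For every controller and every $T>0$, there are a divergence-free $F_1\in\mathcal F(L)$, an initial error in $B_R$, and an attack for which $e_1$ enters $B_r$ by time $T$ with probability at most*
$$(2+LT)\exp\!\big(-c(\bar a/\bar u)^5\Gamma\big)\qquad\text{if }(\bar a/\bar u)^5\Gamma\ge C,\tag{9}$$
$$C\,\Gamma^{-2/5}\exp\!\big(C\bar uT/(R-r)\big)\qquad\text{if }\bar a=0\text{ and }\Gamma\ge C.\tag{10}$$
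*Here $c$ and $C$ depend only on $n$.*

*Proof.* Take $d=n$, $U=\bar u$, $\alpha=\bar a$, $\Lambda=L$, and $\rho=(R-r)/3$. Let $e_1(0)=e_*$, where $\|e_*\|=(R+r)/2$.

Fix the seed. For a test field $G$, solve the closed loop with drift $G(t,e_1-e_*)$, and put $y_G=e_1-e_*$. The input bound gives (R1). Causality and uniqueness of closed-loop solutions give (R2).

For the random field of Section III, $F_1(t,e)=G(t,e-e_*)$ is supported in $r<\|e\|<R$. By (3), it belongs to $\mathcal F(L)$. The attack (4) is causal and bounded by $\bar a$. The error cannot enter $B_r$ before $y$ leaves $B_{\rho/2}$. Apply Proposition 1, average over the seed, and select a realization. ∎

For a time-invariant drift, one state coordinate can play the role of time. The trajectory then has to keep passing through unvisited parts of the state space.

**Theorem 2 (Time-invariant drift).** *Let $n\ge3$ and $\bar a>0$. There are $c,L_0>0$, depending only on $n,r,R,\bar u,\bar a$, with the following property. For $L\ge L_0$ and every controller, there are a divergence-free $F_1\in\mathcal F^{\rm M}(L)$, an initial error in $B_R$, and an attack such that, with probability at least $1-1/L$, $e_1$ stays outside $B_r$ until time*
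$$c\,L^{n-1}/(\log L)^n .$$

*Proof.* Put $d=n-1$ and $R_0=(R+r)/2$.

*Step 1: coordinates.* For $\theta\in\mathbb R/\mathbb Z$ and $\eta\in B_{\eta_0}\subset\mathbb R^d$, let
$$P(\theta,\eta)=\Big(\sqrt{R_0^2+\eta_1}\cos2\pi\theta,\ \sqrt{R_0^2+\eta_1}\sin2\pi\theta,\ \eta_2,\dots,\eta_d\Big).$$
For a small fixed $\eta_0$, this is a diffeomorphism onto a solid torus in $r<\|e\|<R$. Its Jacobian determinant is constant, so it maps divergence-free fields to divergence-free fields.

In these coordinates, the control is a vector $(\tilde u_\theta,\tilde u_\eta)$ of norm at most some constant $U_0$. There is also a constant $\alpha\in(0,U_0]$ such that any input of norm at most $\alpha$ can be produced by the attacker. Set
$$U=5U_0,\qquad\Lambda=L/C_2,\qquad V=C_3\log L,\qquad\rho=V/\Lambda,$$
where $C_2$ and then $C_3$ will be chosen large.

*Step 2: a long tube.* Take a cubic grid of spacing $4\rho$ inside $B_{\eta_0/4}$. Traverse it by a path $q_0,\dots,q_K$ of distinct, successively adjacent vertices, with $c\rho^{-d}\le K\le C\rho^{-d}$. Define
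$$\gamma(x)=q_j+\psi(x-j)(q_{j+1}-q_j),\qquad x\in[j,j+1].$$
Then $\|\gamma'\|\le8\rho$.

If $x-x'$ is a nonzero integer, then $\gamma(x)$ and $\gamma(x')$ lie at the same fraction of two different edges. Their distance is at least $4\rho$ for disjoint edges and at least $2\sqrt2\rho$ for consecutive edges. Hence the tube
$$\{(x\bmod1,\ \gamma(x)+y):0\le x\le K,\ \|y\|\le\rho\}$$
does not meet itself.

To a test field $G$, associate the time-invariant field
$$\widehat G(\theta,\eta)=\Big(V\beta(\eta/\eta_0),\ \sum_{x\in[0,K],\ x\equiv\theta}\psi(K-x)\,G\big(x/V,\eta-\gamma(x)\big)\Big).$$
At most one summand is nonzero. Push this field forward by $P$ and extend it by zero.

For the drift of Section III, $\widehat G$ is smooth and divergence-free. By (3) and $V=\Lambda\rho$, it satisfies $\|\widehat G\|\le2V$ and $\|D\widehat G\|\le C\Lambda$ once $\rho\le1$. Its push-forward therefore belongs to $\mathcal F^{\rm M}(L)$ for a large $C_2$ that does not depend on $C_3$.

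*Step 3: a response map.* Fix the seed and start at $P(0,q_0)$. For any test field $G$, follow the closed loop until $\|y\|=\rho$ or $x=K-1$. Until then,
$$\dot x=V+\tilde u_\theta,\qquad\dot y=G(x/V,y)+\tilde u_\eta-\gamma'(x)\dot x .$$
For large $L$, the variable $s=x/V$ satisfies $1/2\le\dot s\le3/2$. Using $s$ as time gives $dy/ds=G(s,y)+v$, where
$$v=\frac{\tilde u_\eta-G\,\tilde u_\theta/V}{\dot s}-V\gamma'(x).$$
Since $\|G\|\le V$ and $\rho V\to0$, we have $\|v\|\le4U_0+8\rho V\le U$ for large $L$. After the stopping time, continue $y$ with $v=0$.

This defines $y_G$ and proves (R1). If two test fields agree along the graph of $y_G$, their physical fields agree along the physical trajectory up to the stopping time. Uniqueness gives (R2) up to that time, and uniqueness for $dy/ds=G$ gives it afterward.

*Step 4: confinement.* The attacker applies the push-forward of $(0,A(x/V,y))$ until the stopping time, and zero afterward. This is causal because $s$ increases.

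Apply Proposition 1(i) with $S=(K-1)/V$. Since $\Lambda S\le K/\rho\le CL^n$, the exit probability is at most $CL^n\exp(-cC_3\log L)$. This is at most $1/L$ for large $C_3$. If there is no exit, the state remains in the solid torus for physical time at least
$$\tfrac23S\ge c\rho^{-(n-1)}/V\ge cL^{n-1}/(\log L)^n .$$
Average over the seed and select a realization. ∎

### B. Attainable Deadlines

Let Assumption 1 hold, and omit the follower index. Choose $r_1\in(r/2,r)$ such that $\kappa_1:=\kappa(r_1)$ satisfies $\delta/\kappa_1\le\delta/\kappa(r)+\mu/4$. On $r_1\le\|e\|\le R$, define
$$k(e)=\frac{\kappa_1}{n}\Big(1-\frac{R^n}{\|e\|^n}\Big)e .$$
There $\|k\|\le1$ and $\operatorname{div}k=\kappa_1$, and $k$ vanishes on $\|e\|=R$. Extend $k$ to a Lipschitz field with $\|k\|\le1$ that is smooth on $\|e\|>r_1$. Such fields certify Cheeger bounds [14], and positive divergence underlies Rantzer's stability criterion [13].

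For $\omega\ge0$, the flow of $F+\omega k$ leaves $B_R$ invariant. By Liouville's formula, in time $t$ it multiplies the volume of any set of trajectories in $B_R$ that avoid $B_{r_1}$ by at least
$$\exp((\omega\kappa_1-\delta)t).\tag{11}$$

**Lemma 3 (Planning with a known drift).** *Let $F\in\mathcal F(L)$. From any initial time and any point of $B_R$, some input with $\|v\|\le\bar u-\bar a-\mu/4$ steers $\dot e^\circ=F(t,e^\circ)+v$ into $B_{r_1}$ within time*
$$T_0=\frac{4R}{\mu}\log\!\big(n(2R/r)^n\big).$$

*Proof.* Use inputs $v=(\delta/\kappa_1)k+v'$ with $\|v'\|\le\mu/2$. They satisfy the required bound. Let $L_1$ be a Lipschitz constant of $\widetilde F=F+(\delta/\kappa_1)k$.

Divide the horizon into $J$ intervals of length $\Delta=T_0/J$, and let $\Phi_j$ be the flow map of $\widetilde F$ over interval $j$. Put $\lambda=\mu\Delta/(4R(1+L_1\Delta))$. Since $r_1>r/2$, we can take $J$ so large that $\lambda<1$ and $\lambda J>\log(n(R/r_1)^n)$.

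Let $A_0$ consist of the initial point, and define
$$A_{j+1}=(1-\lambda)\Phi_j(A_j)+\lambda B_R\subset B_R .$$
Each point of $A_{j+1}$ has the form $\Phi_j(e)+q$, with $e\in A_j$ and $\|q\|\le2R\lambda$. It is reached from $e$ by adding to the flow line a displacement that grows linearly from $0$ to $q$. This requires $\|v'\|\le2R\lambda(1/\Delta+L_1)=\mu/2$. Thus every $A_j$ is reachable.

Suppose no such trajectory meets $B_{r_1}$. By (11) and the Brunn–Minkowski inequality, $\varphi_j=(\operatorname{vol}A_j/\operatorname{vol}B_R)^{1/n}$ satisfies $\varphi_{j+1}\ge(1-\lambda)\varphi_j+\lambda$. Hence
$$1-\varphi_J\le\exp(-\lambda J)<(r_1/R)^n/n .$$
But $A_J$ avoids $B_{r_1}$, so $\varphi_J\le(1-(r_1/R)^n)^{1/n}\le1-(r_1/R)^n/n$. This is a contradiction. ∎

Plans will be tracked by the extremal shift rule of Krasovskii and Subbotin [19]. At sampling times $t_j$ with spacing $\Delta$, put
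$$D_j=e(t_j)-e^\circ(t_j),\qquad u_j^*=-\bar uD_j/\|D_j\|,$$
with $u_j^*=0$ if $D_j=0$. If $\|D_j\|\le2\bar u\Delta$, then $\|D_j+\Delta u_j^*\|\le\bar u\Delta$. Therefore
$$\|D_j\|\le2\bar u\Delta,\quad D_{j+1}=D_j+\Delta(u_j^*+g_j),\quad\|g_j\|\le\bar u\quad\Longrightarrow\quad\|D_{j+1}\|\le2\bar u\Delta.\tag{12}$$
In particular, the starting point of a plan may be rounded to a finite net, so finitely many plans suffice for each model and initial time.

**Theorem 3 (Attainable deadlines).** *Under Assumption 1, for all sufficiently large $L$:*

1. *$\mathcal T^{\rm K}(L)\le T_0$.*
2. *$\mathcal T(L)\le\exp(CL)$.*
3. *$\mathcal T^{\rm M}(L)\le CL^n$.*
4. *If $\bar a=0$, then $\mathcal T(L)\le C\log L$.*

*The controllers in parts 1 and 3 are deterministic and never fail.*

*Proof.* It suffices to treat one follower with failure probability $p/N$.

*Part 1.* Take a plan from Lemma 3 and let $\Delta=\mu/(32\bar uL)$. Suppose $\|D_j\|\le2\bar u\Delta$, and hold the control within $\mu/8$ of $u_j^*$ during the next interval.

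For $D=e-e^\circ$, the drift mismatch is at most $\mu/8$ while $\|D\|\le4\bar u\Delta$. Also $\|a-v\|\le\bar u-\mu/4$. Thus $\|\dot D\|<2\bar u$, and $\|D\|\le4\bar u\Delta$ holds throughout the interval. Moreover,
$$\|g_j\|\le\mu/8+\mu/8+\bar u-\mu/4=\bar u .$$
By (12), these bounds persist. For large $L$ we have $4\bar u\Delta\le r-r_1$, so $e$ enters $B_r$ by time $T_0$. Applying $u_j^*$ itself proves part 1.

*Episodes.* The next two controllers run in episodes that start in $B_R$ and last at most $T_0+1$. By (F2), the error stays in $B_{R_1}$, where $R_1=R+2\bar u(T_0+1)$. After an episode, apply $u=-\bar ue/\|e\|$ until $e\in B_R$. The radial speed is then at most $-\mu$. An episode and its return phase therefore take a time bounded independently of $L$.

*Part 2.* In each episode, hold independent uniform controls from $B_{\bar u}$ on $\lceil T_0/\Delta\rceil\le CL$ successive intervals, with $\Delta$ as in part 1. For the analysis only, take a plan for the true drift.

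Given the past, each draw lies within $\mu/8$ of $u_j^*$ with probability at least $(\mu/(16\bar u))^n$. By part 1, an episode succeeds with conditional probability at least $\exp(-CL)$, whatever the attack. Hence $\lceil\exp(CL)\log(N/p)\rceil$ episodes suffice.

*Part 3.* We use the consistent-model principle of [12]. Put $\vartheta=\mu/16$ and $M=LR_1+2\bar u$, which bounds the speeds of the state and of the plans. Choose $\Delta\le1$ so small that
$$2(\bar u+M)\Delta\le\min\{\vartheta/L,\ r-r_1\}.$$
Each sampling window provides the measurement
$$\phi_j=\frac{e(t_{j+1})-e(t_j)}{\Delta}-u_j^*,\qquad\text{with}\quad\|\phi_j-F(e(t_j))\|\le\bar a+\vartheta/2 .$$

The controller keeps a replay stack of pairs $(e,\phi)$. At the start of an episode, it selects a model $\widehat F\in\mathcal F^{\rm M}(L)$ with $\|\phi-\widehat F(e)\|<\bar a+\vartheta$ for every stored pair. It may take the first such model in a fixed countable subset that is uniformly dense on $B_{R_1}$. One exists because the true drift satisfies these constraints with slack. For data outside the model class, define the control to be zero if none exists.

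The controller plans with $\widehat F$ and applies $u_j^*$. If
$$\|\phi_j-\widehat F(e(t_j))\|>\bar a+2\vartheta,\tag{13}$$
it stores $(e(t_j),\phi_j)$ and ends the episode. On a window where (13) fails,
$$\|g_j\|\le(\bar a+2\vartheta)+L(2\bar u+M)\Delta+(\bar u-\bar a-\mu/4)\le\bar u .$$
Thus (12) applies. If the episode is not interrupted, the state reaches distance at most $r_1+(2\bar u+M)\Delta\le r$ from the origin.

Let $(e,\phi)$ be stored after $(e',\phi')$. Consistency of the current model and (13) imply
$$\vartheta<\big\|(\phi-F(e))-(\phi'-F(e'))\big\|+2L\|e-e'\| .$$
The points $(2Le,\phi-F(e))$ are therefore $\vartheta$-separated, in the sum norm, inside $B_{2LR_1}\times B_{\bar a+\vartheta}$. There are at most $CL^n$ of them. Hence at most $CL^n$ episodes are interrupted.

*Part 4.* Put $\omega=\bar u/(2R)$ and $L'=L+\omega$. Draw $\xi$ uniformly from $B_R$, and apply $u=\omega(\xi-e)$, projected onto $B_{\bar u}$, for time $1/L'$. The state remains in $B_R$, where the projection is inactive.

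For two seeds, Gronwall's inequality bounds the difference of the solutions at time $t$ by $\omega\|\xi-\xi'\|(\exp(L't)-1)/L'$. Substituting this in the integral equation shows that their distance at time $1/L'$ is at least
$$\frac{\omega(3-\exp1)}{L'}\|\xi-\xi'\|\ge\frac{\omega}{4L'}\|\xi-\xi'\| .$$
The law of $e(1/L')$ thus has density at most $(4L'/\omega)^n/\operatorname{vol}B_R$.

Now apply $u=\bar uk(e)$. By (11), the probability of avoiding $B_{r_1}$ for a further time $t$ is at most
$$(4L'/\omega)^n\exp(-(\bar u\kappa_1-\delta)t).$$
Since $\bar u\kappa_1>\delta$, a time $C\log L$ suffices. ∎

### C. Minimal Deadline

**Theorem 4 (Deadline cost of a weak attack).** *Consider (1) with $n\ge2$ and the drift classes of Definition 1, under Assumption 1. There are $c,C,L_0>0$, depending only on $n,N,p,r,R,\delta,\bar u,\bar a$, such that the following holds for $L\ge L_0$.*

*(i) With known drift, $\mathcal T^{\rm K}(L)\le T_0$.*

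*(ii) If $\bar a=0$, then*
$$c\log L\le\mathcal T(L)\le C\log L,\qquad\mathcal T^{\rm M}(L)\le C\log L .$$

*(iii) If $\bar a>0$, then*
$$\exp(cL)\le\mathcal T(L)\le\exp(CL).$$

*(iv) If $\bar a>0$ and $n\ge3$, then*
$$\frac{cL^{n-1}}{(\log L)^n}\le\mathcal T^{\rm M}(L)\le CL^n .$$

*Proof.* The upper bounds follow from Theorem 3 and $\mathcal F^{\rm M}(L)\subset\mathcal F(L)$. An attainable deadline requires success probability at least $1-p$. Comparing this with (10), (9), and Theorem 2 gives the lower bounds in (ii), (iii), and (iv), respectively. ∎

### D. Discussion

Theorem 4 limits deadline assignment even under the Markov condition. Suppose $n\ge3$ and a method certifies the fixed radius $r$ over $\mathcal F^{\rm M}(L)$ under attack. Its time budgets must then add up to at least $cL^{n-1}/(\log L)^n$, whatever its gains, basis functions, or excitation signals. By part (i), all but a bounded part of this time is due to not knowing the model. This does not contradict the conditional certificate of [1], whose data-collection bound is a hypothesis and whose residual radius depends on the plant.

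No fixed ratio of actuator strength to attack strength removes the effect. The attack may even vanish as $L$ grows. By (9), $\bar a=L^{-\gamma}$ with $0<\gamma<1/5$ already forces a superpolynomial deadline for time-varying drift.

The exponential law is not tied to the volume condition. Parts 1–3 of Theorem 3 use (F3) only through Lemma 3. Parts (iii) and (iv) of Theorem 4 therefore also hold for the larger class of all drifts satisfying (F1), (F2), and the conclusion of Lemma 3. These are the drifts for which a model-based controller can meet the deadline $T_0$ with the stated margin.

The results are worst-case statements, and the attacker is assumed to know the drift. The constants and the exponent $5$ in (9) have not been optimized. The upper bounds require full actuation and do not account for computation time. For time-invariant drift under attack, the exact power of $L$ remains open, and no polynomial lower bound is proved for $n=2$.

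## V. Example: Second-Order Followers

The lower bounds extend to the agent structure simulated in [1]. Consider a leader at rest, constant offsets, and followers
$$\ddot q_i=f_i(t,\dot q_i)+\mathbf g_i(q_i,\dot q_i)(u_i+a_i),\qquad q_i\in\mathbb R^n .$$
Suppose $|u_{il}|\le\bar u_l$ and $\|a_i\|\le\bar a$. Let $\mathbf g_i$ be known and continuous, with singular values in $[g_-,g_+]$, where $g_->0$.

**Corollary 1.** *For every well-posed controller, Theorems 1 and 2 hold for the velocity error $\dot q_1$, with $\bar u$ and $\bar a$ replaced by*
$$\bar u'=g_+\Big(\sum_l\bar u_l^2\Big)^{1/2},\qquad\bar a'=\min\{g_-\bar a,\bar u'\}.$$

*Proof.* Fix the initial positions. The positions are causal functions of the velocity path, so $\mathbf g_iu_i$ is a controller for the velocity equation, bounded by $\bar u'$. Any attack $a'$ with $\|a'\|\le\bar a'$ is realized by $a=\mathbf g_1^{-1}a'$. Apply the two theorems to the velocity equation. ∎

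Formation requires velocity matching. Thus even planar second-order followers need a worst-case deadline exponential in $L$ when their drift is unknown and time-varying and $\bar a>0$.

## VI. Conclusion

For fully actuated saturated followers with the drift classes considered here, an unknown model alone costs at most a logarithmic deadline, and an attack alone costs a bounded one. Together they require a deadline exponential in the Lipschitz constant for time-varying drift, however small the fixed attack amplitude. In dimension $n\ge3$, time invariance reduces this to a power of $L$ between $n-1$ and $n$, up to logarithms. Determining that power and finding upper bounds for underactuated followers are natural next problems.
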